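\documentclass[fleqn,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cN}{\mathcal N}
\newcommand{\Ealg}{E_{\mathrm{alg}}}
\newcommand{\Eth}{E_{\mathrm{th}}}
\newcommand{\Hess}{\operatorname{Hess}}

\begin{document}

\title{What counting cannot see:\\
easy and hard landscapes with the same quenched complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  For every $\varepsilon>0$ we construct two mixed spherical spin glasses, of
  large degree, with exactly the same quenched complexity at every energy,
  stability, and fixed index. In any convex window where the complexity is
  positive, their typical numbers of stationary points agree up to a factor
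  $1+o(1)$. In one model, a polynomial-time algorithm reaches a fraction
  $1-\varepsilon$ of the common ground state energy. In the other, no
  Lipschitz algorithm reaches a fraction $\varepsilon$. The quenched
  complexity therefore does not determine the algorithmic threshold, even up
  to a constant factor.
\end{abstract}

\tableofcontents

\section{Introduction}

One reason to count the stationary points of a random landscape is to learn
where a search for its minimum will stop. In the pure spherical $p$-spin model
this works. The energy $\Eth$ at which minima begin to outnumber saddles is
also the threshold of the aging dynamics \cite{CK}, and it equals the lowest
energy $\Ealg$ that algorithms with Lipschitz dependence on the couplings can
reach \cite{SubagAlg,AMS,HS}. In mixed models these energies separate
\cite{FFR,AM}, and it is natural to look for another feature of the count to
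take the place of $\Eth$.

Kent-Dobias and Kurchan \cite{KK} gave a replica solution for the typical, or
quenched, complexity of the mixed models as a function of energy and
stability. They asked whether so detailed a description allows a general
definition of the threshold. In their $3+16$ example, $\Ealg$ falls very near
the energy at which the dominant saddles break replica symmetry. They also
suggested that saddles of finite index might help to explain $\Ealg$. Later,
Kent-Dobias \cite{KDbounds} proposed to bound the performance of algorithms
using the complexity of marginal minima.

In this paper we show that these counts do not locate $\Ealg$, even
approximately. We construct a family of models along which the quenched
complexity is constant, at every energy and stability and for every fixed
index. The overlap distribution of the stationary points, the ground state
energy $E_0$, and $\Eth$ are constant too. Along the same family, $\Ealg/E_0$
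runs from below $\varepsilon$ to above $1-\varepsilon$. Since this ratio always
lies between zero and one, the separation is as large as it can be, up to
$\varepsilon$. The degrees of the models grow as $\varepsilon\to0$, but do not
depend on the dimension $N$.

It is known that the \emph{average} count depends on only three numbers
attached to the covariance \cite{AB}. This does not settle the question,
because the typical count can depend on the whole covariance. It is predicted
to differ from the average in the full replica symmetry breaking (RSB) model
of \cite{KK}, where $\Ealg=E_0$, and even in models with a simple equilibrium
\cite{KDtypical}. One might therefore expect a nearly optimizable model to
reveal itself through RSB somewhere in its complexity. Our main task is to
exhibit one that does not. For pure models, the count concentrates about its
average at low energy \cite{Subag}, and at all energies when $p\geq32$
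\cite{SZ}; saddles of fixed index are studied in \cite{AG}. For mixed models,
there are second moment results on the exponential scale near the ground state
\cite{BSZ,HSconstructive}, and for local optima of given stability when the
energy is not fixed \cite{BS}. We need the whole plane of energy and stability
at once, in models that are far from pure.

The idea for the construction comes from the continuous random energy model.
There, the ground state depends only on the concave hull of the covariance
profile \cite{BK}, while Addario-Berry and Maillard \cite{ABM} showed that the
algorithmic threshold depends on the profile itself. Logarithmic correlations
are a known way to put such a hierarchy in a continuous space \cite{FB}. A tree
has no gradients or Hessians, however, and most of our work concerns the short
distances at which these matter.

We define the models in \S\ref{sec:model}, and in \S\ref{sec:family} we state
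the theorem and give the family. In \S\ref{sec:complexity} we review the
average count and describe the points that dominate it. In \S\ref{sec:two} we
prove that the average is typical. In \S\ref{sec:thresholds} we estimate the
thresholds and finish the proof, and \S\ref{sec:interpretation} discusses the
mechanism. Two Gaussian estimates are proved in Appendix~\ref{sec:gauss}.

\section{The model}
\label{sec:model}

The mixed spherical model is the centered Gaussian function $H$ on the sphere
$\|\mathbf s\|^2=N$ with
\begin{equation}
  \overline{H(\mathbf s_1)H(\mathbf s_2)}
  =Nf\left(\frac{\mathbf s_1\cdot\mathbf s_2}N\right),
  \qquad f(q)=\sum_p\gamma_p^2q^p .
\end{equation}
An overbar denotes the average over disorder. Our models have finitely many
degrees $p$ with $\gamma_p>0$. There are at least two of them, all are even and
at least 16, and $f(1)=1$. Written without an argument, $f'$ and $f''$ mean
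$f'(1)$ and $f''(1)$. Note that $f''>f'$.

We work on the unit sphere with
$h(\sigma)=H(\sqrt N\sigma)/N=\sum_p\gamma_ph_p(\sigma)$. The $h_p$ are
independent homogeneous polynomials with covariance $(x\cdot y)^p/N$. To each
point $\sigma$ we attach the vector $e(\sigma)=(h_p(\sigma))_p$ of
\emph{partial energies}, the projection $g(\sigma)$ of $\nabla h(\sigma)$ on
$\sigma^\perp$, and the restriction $G(\sigma)$ of $\nabla^2h(\sigma)$ to
$\sigma^\perp$. The energy density and the stability are linear in $e$:
\begin{equation} \label{eq:Emu}
  E=\sum_p\gamma_pe_p,\qquad
  \mu=-\sigma\cdot\nabla h(\sigma)=-\sum_pp\gamma_pe_p .
\end{equation}
A point is stationary when $g=0$, that is, when $\nabla h+\mu\sigma=0$. Its
Hessian on the sphere is $\Hess=G+\mu$, and its index is the number of negative
eigenvalues of $\Hess$.

Differentiating the covariance shows that $e$, $g$, and $G$ are independent at
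a fixed point. The entries of $e$ are independent with variance $1/N$, and
those of $g$ are independent with variance $f'/N$. The matrix $G$ is GOE of
size $N-1$ with $\overline{G_{ij}^2}=(1+\delta_{ij})f''/N$. Its limiting
spectrum is the semicircle $\varrho$ of radius $\mu_m=2\sqrt{f''}$, so $\mu$
fixes the index density.\footnote{In \cite{KK} the stability is fixed through
$N^{-1}\operatorname{Tr}\Hess$. This is equivalent, since a deviation of
$N^{-1}\operatorname{Tr}G$ of order one has probability exponentially small in
$N^2$.} We will use the standard formula
\begin{equation} \label{eq:D}
  \mathcal D(\mu)=\int d\lambda\,\varrho(\lambda)\ln|\lambda+\mu|
  =\frac12\ln f''-\frac12+\frac{\mu^2}{4f''}-I(\mu),
\end{equation}
where $I(\mu)=0$ for $|\mu|\leq\mu_m$, and otherwise
$I(\mu)=\frac1{2f''}\int_{\mu_m}^{|\mu|}dx\,\sqrt{x^2-\mu_m^2}$. The function
$I$ is convex. Since $\sum_pp^2\gamma_p^2=f'+f''<2f''$,
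\begin{equation} \label{eq:I.bound}
  I(\mu)\leq\frac{\mu^2}{4f''}\leq\frac12|e|^2 .
\end{equation}

For $U\subset\mathbb R^2$ and $k=0,1,2,\ldots$, let $\cN_k(U)$ be the number of
stationary points of index $k$ with $(E,\mu)\in U$. We also allow the label
$k=*$, which leaves the index unrestricted and is read as $0$ in arithmetic.
Set $L=\ln(f''/f')$. The annealed complexity is
\begin{equation} \label{eq:Sigma}
  \Sigma_k(E,\mu)=\frac L2+\frac{\mu^2}{4f''}-(k+1)I(\mu)
  -\frac12\left[E^2+\frac{(\mu+f'E)^2}{f'+f''-f'^2}\right],
\end{equation}
except that $\Sigma_k=-\infty$ when $k\neq*$ and $\mu<\mu_m$. The square
bracket is the least value of $|e|^2$ compatible with \eqref{eq:Emu}. The
traditional threshold is the energy at which $\Sigma_*(E,\cdot)$ has its
maximum at $\mu_m$, namely
\begin{equation} \label{eq:Eth}
  \Eth=-\frac{f''-f'+f'^2}{f'\sqrt{f''}} .
\end{equation}

The algorithmic threshold is
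\begin{equation} \label{eq:Ealg}
  \Ealg(f)=-\int_0^1dq\,\sqrt{f''(q)} .
\end{equation}
Two theorems give it its meaning. Fix $\zeta>0$. Subag's polynomial-time
algorithm reaches energy density $\Ealg+\zeta$ with probability tending to one
\cite{SubagAlg}. Conversely, for even $f$, consider any map from the standard
Gaussian couplings to the ball $\|\mathbf s\|^2\leq N$ whose Lipschitz constant
does not depend on $N$. It reaches $\Ealg-\zeta$ with only exponentially small
probability \cite{HS}. The latter bound also covers gradient descent, message
passing, and Langevin dynamics run for a time independent of $N$.

\section{A family with one complexity}
\label{sec:family}

\begin{theorem} \label{thm:main}
  For every $\varepsilon\in(0,\frac12)$ there is a continuous family of
  covariances $(f_\theta)_{0\leq\theta\leq1}$ as in \S\ref{sec:model}, with
  common values of $f'$ and $f''$ and hence of $\Sigma_k$ and $\Eth$, such that
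  the following hold.
  \begin{enumerate}
    \item[(a)] Fix $k\in\{*,0,1,2,\ldots\}$ and an open convex set
      $U\subset\mathbb R^2$. At every $N$, the average $\overline{\cN_k(U)}$
      does not depend on $\theta$. If $S=\sup_U\Sigma_k>0$, this average is
      $e^{NS+o(N)}$, and for every $\theta$
      \begin{equation}
        \cN_k(U)\big/\,\overline{\cN_k(U)}\longrightarrow1
        \qquad\text{in $L^1$ as $N\to\infty$.}
      \end{equation}
      In that case the overlap of two of these points, drawn uniformly, tends
      to zero in probability. If instead $\Sigma_k<0$ on the closure of $U$,
      then $\cN_k(U)=0$ with probability tending to one.
    \item[(b)] For every $\theta$, the ground state energy density converges in
      probability to the same number
      $E_0=\min\{E:\max_\mu\Sigma_*(E,\mu)\geq0\}$.
    \item[(c)] The algorithmic thresholds satisfy $|\Ealg(f_0)|<2+\varepsilon$
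      and
      \begin{equation}
        \frac{\Ealg(f_0)}{E_0}<\varepsilon,\qquad
        \frac{\Ealg(f_1)}{E_0}>1-\varepsilon,\qquad
        \frac{\Ealg(f_0)}{\Eth}<\varepsilon,\qquad
        \frac{\Ealg(f_1)}{\Eth}>\frac1\varepsilon .
      \end{equation}
  \end{enumerate}
\end{theorem}

Let $B_\eta$ be the open disc of radius $\eta$ about $(E,\mu)$. Part (a),
together with Jensen's inequality and Lemma~\ref{lem:first} for the upper
bound, identifies the quenched complexity of every member of the family:
\begin{equation}
  \lim_{\eta\to0}\lim_{N\to\infty}\frac1N\overline{\ln\big(1+\cN_k(B_\eta)\big)}
  =\max\{\Sigma_k(E,\mu),0\} .
\end{equation}
\emph{Therefore no rule that computes an energy from the quenched complexity
can approximate $\Ealg$ within a constant factor in all mixed models.} The
model $f_0$ is also nearly as hard as a model can be. Whenever $f(1)=1$ and all
degrees are at least two, concavity of the square root gives
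$|\Ealg|\geq\sum_p2\gamma_p^2\sqrt{1-1/p}\geq\sqrt2$.

To define the family, let $\delta=\varepsilon^2/36$, fix an integer
$M\geq30/\delta$, and take a large even integer $P$. With
$n=\lfloor P/(\ln P)^3\rfloor$, define a truncated logarithm
\begin{equation}
  \ell(q)=\frac1\Lambda\sum_{i=8}^n\frac{q^{2i}}i,\qquad
  \Lambda=\sum_{i=8}^n\frac1i .
\end{equation}
Our covariances are
\begin{equation} \label{eq:family}
  f_\theta(q)=(1-\delta)\big[\theta\ell(q)+(1-\theta)q^P\big]
  +b_1q^{MP}+b_2q^{2MP}+b_3q^{3MP} .
\end{equation}
We call the degrees $p\leq2n$ \emph{low}, and the degrees $MP$, $2MP$, $3MP$
\emph{top}. The top weights are chosen to cancel the dependence of $f'$ and
$f''$ on $\theta$. Write $x_p=p/(MP)$, let $\ell_p$ be the coefficient of $q^p$
in $\ell$, and for $j=1,2$ put
$d_j=(1-\delta)\theta\,(M^{-j}-\sum_p\ell_px_p^j)\in[0,1/M]$. We take
\begin{equation}
  b_1=\frac\delta3+\frac{d_2-5d_1}2,\qquad
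  b_2=\frac\delta3+4d_1-d_2,\qquad
  b_3=\frac\delta3+\frac{d_2-3d_1}2 .
\end{equation}
Then $b_i\geq\delta/3-4/M\geq\delta/6$. Moreover $\sum_i(b_i-\delta/3)\,i^j$
equals $0$, $d_1$, $d_2$ for $j=0,1,2$. It follows that
$\sum_p\gamma_p^2x_p^j$ does not depend on $\theta$ for these $j$. So
$f_\theta(1)=1$, and $f'$ and $f''$ do not depend on $\theta$. Evaluating them
at $\theta=0$ gives, for large $P$,
\begin{equation} \label{eq:sizes}
  2\delta MP\leq f'\leq3\delta MP,\qquad
  4\delta M^2P^2\leq f''-f'\leq f''\leq5\delta M^2P^2 .
\end{equation}

There are two large parameters, and we keep their notation separate. The
letters $c$ and $C$ denote positive constants that depend only on $\delta$ and
$M$. The symbol $o_P(1)$ denotes a quantity that vanishes as $P\to\infty$ at
fixed $\delta$ and $M$, uniformly in all other variables. For instance, $L$,
$\Lambda$, and $\ln n$ are all $(1+o_P(1))\ln P$. We fix $P$ large in terms of
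$\delta$ and $M$ alone, and then let $N\to\infty$. The symbols $O(\cdot)$ and
$o(\cdot)$ refer to this last limit. They may depend on the model and on the
points being counted, but they are uniform in the overlap $q$.

\section{Landscape complexity}
\label{sec:complexity}

\subsection{The average count}

Let $A$ be a Borel condition on $e(\sigma)$ and the spectrum of $G(\sigma)$,
and let $\cN$ count the stationary points that satisfy it. The Kac--Rice
formula \cite{AW} gives
\begin{equation} \label{eq:kac-rice}
  \overline\cN=K_N\overline F,\qquad
  F=|\det\Hess|\,\mathbf 1_A,\qquad
  K_N=|\mathbb S^{N-1}|\left(\frac N{2\pi f'}\right)^{\frac{N-1}2}
  =e^{\frac N2(1-\ln f')+o(N)} .
\end{equation}
We need the known asymptotics of this average \cite{Fyodorov,ABC,AB} with each
partial energy fixed separately. Let $S_k(e)$ be \eqref{eq:Sigma} with the
square bracket replaced by $|e|^2$. Where it is finite, \eqref{eq:D} gives
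\begin{equation} \label{eq:S}
  \begin{aligned}
    S_k(e)&=\frac L2+\frac{\mu^2}{4f''}-(k+1)I(\mu)-\frac12|e|^2 \\
    &=\frac12(1-\ln f')+\mathcal D(\mu)-kI(\mu)-\frac12|e|^2 .
  \end{aligned}
\end{equation}
Since $\mu^2\leq(f'+f'')|e|^2$ and $f'<f''$, this function is strictly concave
on its domain and tends to $-\infty$ at infinity.

We use one large deviation principle from random matrix theory
\cite[Theorem A.9]{ABC}. Let $\lambda_j$ be the $j$th smallest eigenvalue of a
GOE matrix of size $N-O(1)$ with the entry variances of $G$. For fixed
$j\geq1$, the variable $-\lambda_j$ obeys a large deviation principle at speed
$N$, with rate $jI$ on $[\mu_m,\infty)$ and $+\infty$ elsewhere. In particular,
for $\mu\geq\mu_m$,
\begin{equation} \label{eq:ldp}
  \mathbb P\big(\lambda_j\leq-\mu+o(1)\big)\leq e^{-NjI(\mu)+o(N)} .
\end{equation}

\begin{lemma} \label{lem:first}
  Let $\cN$ count the stationary points of index $k$ with $e(\sigma)\in W$.
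  Then $\liminf N^{-1}\ln\overline\cN\geq\sup_WS_k$ if $W$ is open, and
  $\limsup N^{-1}\ln\overline\cN\leq\sup_WS_k$ if $W$ is closed.
\end{lemma}

\begin{proof}
  Let $\varrho_j$ be the density of $\lambda_j$ at size $N$. Comparing the
  joint eigenvalue densities at sizes $N-1$ and $N$ gives, for fixed $\mu$ and
  $k\neq*$,
  \begin{equation}
    \overline{|\det(G+\mu)|\,\mathbf 1_{\text{index }k}}
    =\sqrt2\,\Gamma(N/2)\,(2f''/N)^{N/2}\,e^{N\mu^2/(4f'')}\varrho_{k+1}(-\mu) .
  \end{equation}
  The constant in front is $e^{\frac N2(\ln f''-1)+o(N)}$. Split $e$ into $\mu$
  and its orthogonal part $e_\perp$, so that
  $|e|^2=\mu^2/(f'+f'')+|e_\perp|^2$. By \eqref{eq:kac-rice}, $\overline\cN$ is
  $e^{NL/2+o(N)}$ times the expectation of
  \begin{equation}
    \mathbf 1_W\exp\left[-N\mu^2\left(\frac1{2(f'+f'')}-\frac1{4f''}\right)\right],
  \end{equation}
  where now $\mu=-\lambda_{k+1}$, and $e_\perp$ is an independent Gaussian
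  vector with entry variance $1/N$. The exponent is continuous and nonpositive,
  so Varadhan's lemma gives the claim. For $k=*$ we sum over the index. Up to a
  factor $N$, this replaces $\lambda_{k+1}$ by a uniformly chosen eigenvalue.
  That eigenvalue has rate $I$ on all of $\mathbb R$, by the semicircle law and
  the case $j=1$.
\end{proof}

\subsection{The dominant points}

At given $E$ and $\mu$, the function $S_k$ is largest at the vector $e$ of
least norm, which lies in the span of $(\gamma_p)$ and $(p\gamma_p)$. We
therefore call a pair $(e,k)$ \emph{admissible} if
\begin{equation}
  S_k(e)>0\qquad\text{and}\qquad
  e_p=\gamma_p(\alpha+\beta x_p)\quad\text{for some }\alpha,\beta\in\mathbb R .
\end{equation}
The family \eqref{eq:family} is designed so that the top degrees always carry a
share of an admissible vector. This keeps the low degrees from carrying too
much.

\begin{lemma} \label{lem:profile}
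  For large $P$, every admissible pair of every model $f_\theta$ satisfies
  \begin{align}
    |e|^2+2kI(\mu)&\leq(1+o_P(1))L, \label{eq:total} \\
    \sum_{p\ \mathrm{top}}e_p^2&\geq\frac\delta{37}|e|^2, \label{eq:top} \\
    e_p^2&\leq\Big(1-\frac\delta{40}\Big)\frac2p
    \qquad\text{for every low degree $p$.} \label{eq:low}
  \end{align}
\end{lemma}

\begin{proof}
  We have $\mathcal D(\mu)\leq\ln(\mu_m+|\mu|)\leq\frac12\ln f''+\ln(2+2|e|)$.
  So $S_k(e)>0$ implies $|e|^2+2kI(\mu)<L+1+2\ln(2+2|e|)$, and \eqref{eq:total}
  follows.

  Next,
  $\sum_{i=1}^3(\alpha+\beta i)^2=3\alpha^2+12\alpha\beta+14\beta^2
  \geq\frac13(\alpha^2+\beta^2)$.
  Since $b_i\geq\delta/6$, the top degrees contribute at least
  $\delta(\alpha^2+\beta^2)/18$ to $|e|^2$. The other degrees have $x_p\leq1$
  and contribute at most $2(\alpha^2+\beta^2)$. This proves \eqref{eq:top}, and
  also shows that $\alpha^2+\beta^2\leq CL$.

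  For low $p$ we have $e_p^2=\ell_py_p$, where $\ell_p=2/(p\Lambda)$ and
  $y_p=(1-\delta)\theta(\alpha+\beta x_p)^2$. Because $x_p=o_P(1)$ for these
  degrees, any two of the $y_p$ differ by $o_P(1)L$. The weights $\ell_p$ sum
  to one, and by \eqref{eq:total} and \eqref{eq:top} the mean
  $\sum_p\ell_py_p$ is at most $(1-\delta/37+o_P(1))\Lambda$. Hence every $y_p$
  is at most $(1-\delta/40)\Lambda$, which is \eqref{eq:low}.
\end{proof}

\section{The two-replica problem}
\label{sec:two}

We now show that the average count is typical. As in the multiscale second
moment method for random energy models \cite{Kistler}, we count only points
whose energy is divided among the scales in the typical way.

\begin{proposition} \label{prop:second}
  Let $P$ be large, and let $(e,k)$ be admissible for $f_\theta$. Let $A=A_N$
  be a condition as in \eqref{eq:kac-rice} that forces the index to be $k$ and
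  $|e(\sigma)-e|\leq\eta_N$, where $\eta_N\to0$. Suppose that the corresponding
  count has average $\overline\cN=e^{NS_k(e)+o(N)}$. Then
  $\overline{\cN^2}=(1+o(1))\overline\cN^2$. Moreover, for every $q_0>0$, the
  average number of pairs of counted points with $|\sigma\cdot\tau|\geq q_0$ is
  $o(\overline\cN^2)$.
\end{proposition}

The proof occupies this section. From now on $e$ is the fixed vector of the
proposition, $\mu$ is its stability, $I=I(\mu)$, and $S=S_k(e)>0$. The random
values at a point are written $e(\sigma)$ and $\mu(\sigma)$.

\subsection{The gradient factors}

Take two points with overlap $\sigma\cdot\tau=q=\cos\phi\in[0,1)$. In each of
the $N-2$ directions orthogonal to both, the components of $g(\sigma)$ and
$g(\tau)$ have correlation
\begin{equation}
  w=f'(q)/f'\leq q .
\end{equation}
Let $v$ be the correlation of the remaining components, which point along the
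great circle through $\sigma$ and $\tau$. Components belonging to different
directions are independent. The Fourier coefficients of $f(\cos\phi)$ are
nonnegative, and positive at frequencies 2 and 4. So
$v=\sum_m\pi_m\cos m\phi$ for a probability vector $\pi$ with $\pi_2,\pi_4>0$.
This gives $1-v\geq2\pi_2(1-q^2)$. It also keeps $1+v$ away from zero, since
$\cos2\phi$ and $\cos4\phi$ cannot both equal $-1$. The pair of gradients is
therefore nondegenerate, and $(1-v^2)^{-1}=O(1/(1-q))$.

Write $\mathbb P_q$ and $\mathbb E_q$ for probability and expectation given
$g(\sigma)=g(\tau)=0$. Under $\mathbb P_q$ the couplings are centered Gaussian
with reduced covariance. Consequently, \emph{the conditioning does not increase
the mean of any convex function of the couplings}.

Since $h$ is even, $\sigma$ is counted if and only if $-\sigma$ is. The
Kac--Rice formula for pairs, applied as in \cite{Subag}, gives
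\begin{equation} \label{eq:pairs}
  \overline{\cN^2}=2\overline\cN+2\int_0^1dq\,\Pi(q),\qquad
  \Pi(q)=\frac{K_N^2\,\nu_N(q)\,\mathbb E_q[F(\sigma)F(\tau)]}
  {(1-w^2)^{(N-2)/2}(1-v^2)^{1/2}} .
\end{equation}
Here $\nu_N(q)=(1-q^2)^{(N-3)/2}|\mathbb S^{N-2}|/|\mathbb S^{N-1}|$ is the
density of the overlap of two uniform points. The term $2\overline\cN$ comes
from $\tau=\pm\sigma$, and is $o(\overline\cN^2)$ because $S>0$.

\subsection{The Hessian factors}

Let $G'(\sigma)$ and $G'(\tau)$ be the restrictions of $G(\sigma)$ and
$G(\tau)$ to $\{\sigma,\tau\}^\perp$. For directions $i,j$ in this subspace,
$\partial_{x_i}\partial_{x_j}(x\cdot y)^p=p(p-1)(x\cdot y)^{p-2}y_iy_j$. This
vanishes, together with its gradient in $y$, at $y=\sigma$ and $y=\tau$. So the
two blocks are independent of the values and the full gradients of all the
$h_p$ at both points. In particular they keep their law under $\mathbb P_q$.
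They are GOE matrices of size $N-2$, and corresponding entries have correlation
\begin{equation}
  \omega=f''(q)/f'' .
\end{equation}
The next lemma reduces the pair count to a probability.

\begin{lemma} \label{lem:det}
  Suppose that $J$ is a bounded function on $[0,1)$ such that
  \begin{equation} \label{eq:J}
    \mathbb P_q(\text{$\sigma$ and $\tau$ satisfy $A$})\leq e^{-NJ(q)+o(N)} .
  \end{equation}
  Then $\Pi(q)\leq(1-q)^{-1}e^{N[2S+\Delta(q)]+o(N)}$, where
  \begin{equation} \label{eq:Delta}
    \Delta(q)=\frac12\ln\frac{1-q^2}{1-w^2}+|e|^2+2kI-J(q) .
  \end{equation}
  In addition, $\Pi(q)\leq(1-q)^{-1/2}e^{O(N\ln N)}$.
\end{lemma}

\begin{proof}
  Convexity of $f'(q)$ gives $1-w\leq(1-q)f''/f'$, so the ratio
  $(1-q^2)/(1-w^2)$ lies between $f'/f''$ and one. Hence \eqref{eq:pairs} gives
  \begin{equation} \label{eq:Pi.bound}
    \Pi(q)\leq\frac{O(\sqrt N)}{1-q}\,K_N^2
    \left(\frac{1-q^2}{1-w^2}\right)^{N/2}\mathbb E_q[F(\sigma)F(\tau)] .
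  \end{equation}
  Fix $\zeta\in(0,1)$. We bound $|\det\Hess|$ by $|\det(\Hess+i\zeta)|$ and
  take the Schur complement of the block $G'$. On $A$, replacing $\mu(\sigma)$
  by $\mu$ in that block costs a factor $e^{O(N\eta_N/\zeta)}$. At each of the
  two points, therefore,
  \begin{equation}
    F\leq e^{o(N)}XY,\qquad X=|\det(G'+\mu+i\zeta)|,\qquad
    Y=\zeta+\|\Hess\|+\|\Hess\|^2/\zeta .
  \end{equation}
  By convexity, every fixed moment of $Y$ under $\mathbb P_q$ is $O(1)$. The
  function $\ln X$ is Lipschitz in the standardized entries of $G'$, with
  constant $\sqrt{2f''}/\zeta$. Its mean is $N\mathcal D_\zeta+o(N)$, where
  $\mathcal D_\zeta=\int d\lambda\,\varrho(\lambda)\ln|\lambda+\mu+i\zeta|$.
  Gaussian concentration then gives $\|X\|_r=e^{N\mathcal D_\zeta+o(N)}$ for
  every fixed $r\geq1$. H\"older's inequality, with exponent $4/\zeta$ on each
  $X$ and $Y$ and exponent $1/(1-\zeta)$ on the indicator, yields
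  \begin{equation}
    \mathbb E_q[F(\sigma)F(\tau)]
    \leq e^{N[2\mathcal D_\zeta-(1-\zeta)J(q)]+o(N)} .
  \end{equation}
  As $\zeta\to0$ we have $\mathcal D_\zeta\to\mathcal D(\mu)$. The first claim
  now follows from \eqref{eq:Pi.bound} and the second line of \eqref{eq:S}.

  For the second claim, follow the vector $\nabla h-(x\cdot\nabla h)x$ as $x$
  moves along the arc from $\sigma$ to $\tau$. Under $\mathbb P_q$ it vanishes
  at both ends, and its derivative at $\sigma$ is $\Hess(\sigma)$ applied to
  the unit tangent. Its second derivative, and the norms of both Hessians, are
  at most $B$, where $B$ is $O(1)$ times the Euclidean norm of the couplings.
  By Taylor's formula $\Hess(\sigma)$ has a singular value at most
  $B\phi\leq2B\sqrt{1-q}$. Thus $F(\sigma)F(\tau)\leq2\sqrt{1-q}\,B^{2N-2}$.
  There are $N^{O(1)}$ couplings, so $\mathbb E_qB^{2N-2}\leq e^{O(N\ln N)}$.
  We conclude with \eqref{eq:Pi.bound}.
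\end{proof}

We now choose $J$ so that $\Delta(q)<0$ for $q>0$. The choice depends on the
separation of the two points, measured by $t=P(1-q)$.

\subsection{Close pairs}

Suppose that $t\leq\sqrt L$. Here the points are strongly correlated, and as
$q\to1$ the only margin available is $S$, which may be arbitrarily small. We
therefore need a bound that loses nothing at $q=1$. For each degree, consider
the mean value and the curvature along the chord,
\begin{equation}
  a_p=\frac{h_p(\sigma)+h_p(\tau)}2,\qquad
  u_p=\frac{(\sigma-\tau)\cdot\big(\nabla h_p(\sigma)-\nabla h_p(\tau)\big)}
  {|\sigma-\tau|^2} .
\end{equation}

\begin{lemma} \label{lem:chord}
  For $p\geq16$, $q\in[0,1)$, and all real $\xi$ and $\kappa$,
  \begin{equation}
    N\operatorname{Var}(\xi a_p+\kappa u_p)
    \leq\xi^2+2p(p-1)\kappa^2-\tfrac16(1-q^p)\,\xi^2 .
  \end{equation}
\end{lemma}

\begin{proof}
  Differentiating $(x\cdot y)^p$ gives
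  \begin{equation}
    \begin{aligned}
      &N\overline{a_p^2}=\frac{1+q^p}2,\qquad
      N\overline{a_pu_p}=\frac p2(1-q^{p-1}), \\
      &N\overline{u_p^2}=p\sum_{i=0}^{p-2}q^i+\frac{p(p-1)}2(1+q^{p-2}) .
    \end{aligned}
  \end{equation}
  Because $i\mapsto q^i$ is convex, the sum is at most $(p-1)(1+q^{p-2})/2$,
  and $1-q^{p-2}\geq\frac{p-2}p(1-q^p)$. Since $(p-1)(p-2)\geq\frac34p^2$, we
  obtain $N\overline{u_p^2}\leq2p(p-1)-\frac34p^2(1-q^p)$. Also
  $0\leq N\overline{a_pu_p}\leq\frac p2(1-q^p)$. The left side of the claim is
  thus at most
  \begin{equation}
    \xi^2+2p(p-1)\kappa^2
    -(1-q^p)\big[\tfrac12\xi^2-p|\xi\kappa|+\tfrac34p^2\kappa^2\big] .
  \end{equation}
  The minimum of the square bracket over $\kappa$ is $\xi^2/6$.
\end{proof}

If both points are stationary, then
$\sum_p\gamma_pu_p=-\frac12(\mu(\sigma)+\mu(\tau))$. Define
\begin{equation}
  Z=\sum_p\Big(e_pa_p-\frac\mu{2f''}\gamma_pu_p\Big),\qquad
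  z=|e|^2+\frac{\mu^2}{2f''} .
\end{equation}
If both points also satisfy $A$, then $Z=z+o(1)$. On the other hand,
Lemma~\ref{lem:chord} gives
$N\operatorname{Var}Z\leq z-\frac16\sum_p(1-q^p)e_p^2$, and the conditioning
cannot increase this variance. Markov's inequality for $e^{NZ}$ gives
\begin{equation} \label{eq:Z}
  \mathbb P_q\big(Z\geq z-o(1)\big)
  \leq\exp\Big\{-N\Big[\frac12|e|^2+\frac{\mu^2}{4f''}
  +\frac1{12}\sum_p(1-q^p)e_p^2\Big]+o(N)\Big\} .
\end{equation}

The index has a separate cost. Let $k'=\max\{k-1,0\}$. If $k'\geq1$, then by
interlacing the condition $A$ forces $\lambda_{k'}(G')\leq-\mu+o(1)$ at both
points. By \eqref{eq:ldp}, and the Gaussian H\"older inequality \eqref{eq:cdp}
with $r=1+\omega$, this has probability at most
$\exp\{-2Nk'I/(1+\omega)+o(N)\}$. Under $\mathbb P_q$ the blocks $G'$ are
independent of $Z$, so this bound multiplies \eqref{eq:Z}.

For the top degrees, $q^p\leq q^{p-2}\leq e^{-t}$. By \eqref{eq:sizes} they
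account for at least half of $f''$, so
$2/(1+\omega)\geq1+\frac12(1-\omega)\geq1+\frac14(1-e^{-t})$. Using also
\eqref{eq:top}, we find that \eqref{eq:J} holds with $c=\delta/444$ and
\begin{equation}
  J(q)=\frac12|e|^2+\frac{\mu^2}{4f''}+k'I+c(1-e^{-t})\big(|e|^2+k'I\big) .
\end{equation}

It remains to bound the first term of \eqref{eq:Delta}. All degrees are at most
$3MP$. So $f'\cdot(1-w)\geq(1-q)f''(q)\geq(1-q)f''q^{3MP}$, and
$(1+q)/(1+w)\leq1/w\leq q^{-3MP}$. Since $q\geq\frac12$,
\begin{equation}
  \frac12\ln\frac{1-q^2}{1-w^2}\leq-\frac L2+3MP\ln\frac1q\leq-\frac L2+6Mt .
\end{equation}
We insert these bounds in \eqref{eq:Delta}. With $2k-k'\leq k+1$ and the first
line of \eqref{eq:S}, the result is
\begin{equation}
  \Delta(q)\leq-S+6Mt-c(1-e^{-t})\big(|e|^2+k'I\big) .
\end{equation}
By \eqref{eq:S} and \eqref{eq:I.bound},
$L/2\leq S+\frac12|e|^2+kI\leq S+|e|^2+k'I$. Finally $c\leq\frac12$, and
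$1-e^{-t}\geq t/(1+t)\geq t/(1+\sqrt L)$. For large $P$ we conclude that
\begin{equation} \label{eq:close}
  \Delta(q)\leq-\frac S2+t\left(6M-\frac{cL}{2(1+\sqrt L)}\right)\leq-\frac S2
  \qquad\text{for }t\leq\sqrt L .
\end{equation}

\subsection{Distant pairs}

Now suppose that $t>\sqrt L$. Then $q^{P-16}\leq e^{-\sqrt L/2}$ for large $P$.
Since $\ell'(q)\leq2nq^{15}$ and $f'\geq P$,
\begin{equation} \label{eq:w}
  w\leq\frac{2n}Pq^{15}+q^{P-1}\leq CL^{-3}q^{15} .
\end{equation}
The energies at the two points may still be strongly correlated, but by
Lemma~\ref{lem:corr} the gradients and Hessians are not. Standardize each of
$g(\sigma)$, $g(\tau)$, $a=(a_p)_p$, $G(\sigma)$, and $G(\tau)$. Their joint
covariance then differs from the identity, in operator norm, by at most
\begin{equation}
  \rho=CL^{-3/2}q^7 .
\end{equation}

If both points satisfy $A$, then $|a-e|\leq\eta_N$. Without the conditioning,
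this has probability at most $\exp\{-N\sum_pe_p^2/(1+q^p)+o(N)\}$. If $k\geq1$,
we also have $\lambda_k(G)\leq-\mu+o(1)$ at each point, which is bounded by
\eqref{eq:ldp}. We apply Lemma~\ref{lem:decouple} to these three events, with
$X_0=(g(\sigma),g(\tau))$. Its exponent satisfies $1/r\geq1-2\rho$, so
\eqref{eq:J} holds with
\begin{equation}
  J(q)=(1-2\rho)\Big(\sum_p\frac{e_p^2}{1+q^p}+2kI\Big)-6\rho .
\end{equation}
With \eqref{eq:total}, this gives
\begin{equation}
  \Delta(q)\leq\frac12\ln(1-q^2)+\sum_p\frac{e_p^2q^p}{1+q^p}
  -\frac12\ln(1-w^2)+C\rho L .
\end{equation}
The last two terms are $o_P(1)q^2$. So is the part of the sum with $p\geq P$,
which is at most $|e|^2q^P\leq2Le^{-\sqrt L/2}q^{16}$. For the low degrees we
use $2y/(1+y)\leq\sqrt y$, and then pair the terms $i=2j$ and $i=2j+1$:
\begin{equation}
  \sum_{p\ \mathrm{low}}\frac2p\,\frac{q^p}{1+q^p}
  \leq\frac12\sum_{i\geq8}\frac{q^i}i
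  \leq\frac12\sum_{j\geq4}\frac{q^{2j}}j\leq-\frac12\ln(1-q^2) .
\end{equation}
Together with \eqref{eq:low}, this shows that for large $P$
\begin{equation} \label{eq:distant}
  \Delta(q)\leq\frac\delta{80}\ln(1-q^2)+o_P(1)q^2\leq-\frac\delta{100}q^2
  \qquad\text{for }t>\sqrt L .
\end{equation}

We now fix $P$ large enough for \eqref{eq:close} and \eqref{eq:distant}. This
choice does not depend on $\theta$, $e$, or $k$. For any $q_0>0$, the function
$\Delta$ is bounded above by a negative constant on $[q_0,1)$. Use the first
bound of Lemma~\ref{lem:det} for $q\leq1-e^{-N^2}$, where
$\int dq/(1-q)\leq N^2$. Use the second bound on the remaining interval, which
contributes at most $e^{-N^2/2+O(N\ln N)}$. We obtain
\begin{equation} \label{eq:tail}
  \int_{q_0}^1dq\,\Pi(q)=o\big(\overline\cN^2\big),
\end{equation}
which proves the last statement of Proposition~\ref{prop:second}.

\subsection{Nearly orthogonal pairs}

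For small $q$ we need the prefactor as well as the exponent. By \eqref{eq:w}
and Lemma~\ref{lem:corr}, the standardized variables $(e,g,G)$ at the two
points have joint covariance within $\rho=Cq^7$ of the identity. In particular
$w,|v|\leq\rho$. We apply Lemma~\ref{lem:decouple} with $X_1=(e,G)(\sigma)$,
$X_2=(e,G)(\tau)$, and $F_1=F_2=F$. For small $q$, \eqref{eq:pairs} becomes
\begin{equation}
  \Pi(q)\leq K_N^2\,\nu_N(q)\,e^{C\rho N}\|F\|_r^2,\qquad
  r=\frac{1+\rho}{1-\rho}\leq2 .
\end{equation}
By interpolation, $\|F\|_r\leq\|F\|_1(\|F\|_2/\|F\|_1)^{2(1-1/r)}$, and
$1-1/r\leq2\rho$. We have $\|F\|_2\leq e^{O(N)}$ because
$F\leq\|\Hess\|^{N-1}$, and $\|F\|_1=\overline\cN/K_N\geq e^{-O(N)}$ by
assumption. So there is a constant $C'$, independent of $N$ and $q$, such that
\begin{equation}
  \Pi(q)\leq\overline\cN^2\,\nu_N(q)\,e^{C'Nq^7} .
\end{equation}
Choose $q_0$ so small that this holds on $[0,q_0]$ and $C'q_0^5\leq\frac14$.
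After the substitution $q=x/\sqrt N$, dominated convergence gives
\begin{equation}
  2\int_0^{q_0}dq\,\nu_N(q)\,e^{C'Nq^7}\longrightarrow
  2\int_0^\infty\frac{dx}{\sqrt{2\pi}}\,e^{-x^2/2}=1 .
\end{equation}
With \eqref{eq:pairs} and \eqref{eq:tail}, this gives
$\overline{\cN^2}\leq(1+o(1))\overline\cN^2$. Since always
$\overline{\cN^2}\geq\overline\cN^2$, Proposition~\ref{prop:second} is proved.
\qed

\section{Counts and thresholds along the family}
\label{sec:thresholds}

\subsection{The common count}

We prove part (a) of Theorem~\ref{thm:main}. The joint law of $(E,\mu,G)$ at a
point, and the constant $K_N$, depend only on $f(1)$, $f'$, and $f''$. By
\eqref{eq:kac-rice}, $\overline{\cN_k(U)}$ does not depend on $\theta$.

Let $W$ be the open convex set of vectors $e$ with $(E,\mu)\in U$, and suppose
that $S=\sup_U\Sigma_k=\sup_WS_k>0$. The supremum of $S_k$ over the closure of
$W$ is also $S$. For $k=*$ this is continuity. For $k\neq*$, the set $W$
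contains a point with $\mu>\mu_m$, and any point of the closure with
$\mu\geq\mu_m$ can be approached along the segment from it.
Lemma~\ref{lem:first} therefore gives $\overline{\cN_k(U)}=e^{NS+o(N)}$.

By strict concavity, the supremum over the closure is attained at a single
vector $e$. This vector has the least norm among those with its values of $E$
and $\mu$, so $(e,k)$ is admissible. By Lemma~\ref{lem:first}, for each
$\eta>0$ the points with $|e(\sigma)-e|\geq\eta$ make up an exponentially small
fraction of $\overline{\cN_k(U)}$. We can thus choose $\eta_N\to0$ so slowly
that the points with $|e(\sigma)-e|>\eta_N$ make up a fraction $o(1)$. Let
$\cN$ count the remaining points.

Proposition~\ref{prop:second} shows that $\cN/\overline\cN\to1$ in $L^2$. Hence
$\cN_k(U)/\overline{\cN_k(U)}\to1$ in $L^1$. The proposition also shows that,
for each $q_0>0$, the fraction of pairs with $|\sigma\cdot\tau|\geq q_0$ tends
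to zero in probability.

Finally, suppose that $\Sigma_k<0$ on the closure of $U$. Its supremum there is
negative, since $\Sigma_k$ is upper semicontinuous and tends to $-\infty$ at
infinity. Lemma~\ref{lem:first} and Markov's inequality then give $\cN_k(U)=0$
with probability tending to one.

\subsection{The common ground state}

The function $\Sigma_*$ is concave and $\Sigma_*(0,0)=L/2>0$. So for any
$\zeta>0$ it takes positive values on the half-plane $E<E_0+\zeta$, and it is
negative on $E\leq E_0-\zeta$. By part (a), with probability tending to one
there are stationary points below $E_0+\zeta$ and none below $E_0-\zeta$. The
global minimum is a stationary point, which proves part (b). Since
$E^2\leq|e|^2$, the bound \eqref{eq:total} gives
\begin{equation} \label{eq:E0}
  |E_0|\leq(1+o_P(1))\sqrt L .
\end{equation}
The traditional threshold stays bounded as $P$ grows. Indeed, \eqref{eq:Eth}
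and \eqref{eq:sizes} give
\begin{equation} \label{eq:Eth.bounds}
  \frac3\varepsilon=\frac1{2\sqrt\delta}\leq|\Eth|\leq\frac3{\sqrt\delta} .
\end{equation}

\subsection{The hard end and the easy end}

For every $p$ we have $\int_0^1dq\,\sqrt{p(p-1)q^{p-2}}<2$. The covariance
$f_0$ has only four terms, and the square root is subadditive. Hence
\begin{equation} \label{eq:hard}
  |\Ealg(f_0)|\leq2+6\sqrt{\delta/3}<2+\varepsilon .
\end{equation}

At the other end, $f_1''(q)\geq(1-\delta)\ell''(q)$, and
$\Lambda\ell''(q)=\sum_{i=8}^n2(2i-1)q^{2i-2}$. Summed over all $i\geq1$, this
series equals $(1-q)^{-2}+(1+q)^{-2}$. The terms with $i\leq7$ add up to at
most 98. Those with $i>n$ add up to at most
$4q^n\sum_iiq^{i-1}=4q^n(1-q)^{-2}$. It follows that
\begin{equation}
  \Lambda\ell''(q)\geq\frac{1-o_P(1)}{(1-q)^2}
  \qquad\text{for}\qquad\frac{\ln n}n\leq1-q\leq\frac1{\ln n} .
\end{equation}
Integrating over this range alone,
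\begin{equation} \label{eq:easy}
  |\Ealg(f_1)|\geq\big(\sqrt{1-\delta}-o_P(1)\big)
  \frac{\ln n-2\ln\ln n}{\sqrt\Lambda}
  =\big(\sqrt{1-\delta}-o_P(1)\big)\sqrt L .
\end{equation}

By \eqref{eq:E0} and \eqref{eq:easy}, $\Ealg(f_1)/E_0>1-\varepsilon$ for large
$P$. The energy $\Ealg(f_1)$ is attainable, so $|E_0|\geq|\Ealg(f_1)|$, and both
diverge with $P$. With \eqref{eq:hard} and \eqref{eq:Eth.bounds}, this gives
the other three inequalities of part (c) for large $P$.
Theorem~\ref{thm:main} is proved. \qed

\section{Interpretation}
\label{sec:interpretation}

This section is informal, and the proofs do not rely on it. A term of degree
$p$ varies over separations $1-q$ of order $1/p$, so the degrees of a mixture
can be read as length scales. Gradients and Hessians are dominated by the
finest scale present. In our family the top degrees always set that scale, and
they decide how many stationary points there are. The coarser terms mostly
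decide the energies at which these points lie.

In the hard model, almost all of the energy comes from a single scale that is
itself very fine. The energy at one point then says little about any large
region. In the easy model, the same variance is spread evenly over about $L$
logarithmic scales. An algorithm that works from coarse to fine gains an energy
of order $L^{-1/2}$ at each scale, for a total of order $\sqrt L$. This is the
same contrast as between the random energy model and the branching random walk.

The count would notice this hierarchy if a coarse scale froze, that is, if the
points being counted were confined to a few regions of that size. This is the
picture of RSB given in \cite{KK}. The inequality \eqref{eq:low} says that
every coarse scale stays slightly short of freezing, at every energy and
stability. A small margin is enough to make the complexity exactly replica
symmetric, and it costs the algorithm only a small fraction of the energy. The
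top degrees provide the margin. Fixing $E$ and $\mu$ weights the degrees by an
affine function, and a nonzero affine function cannot be small on all three.

\section{Conclusion}

We have constructed mixed spherical models with the same quenched complexity at
every energy, stability, and fixed index, and with the same overlap
distribution among their typical stationary points. Their algorithmic
thresholds nevertheless cover almost the whole interval between zero and the
ground state. No general formula for the threshold can therefore be built from
the complexity computed in \cite{KK}, and counting saddles of fixed finite
index does not change this.

The result has three limits. Hardness is meant for Lipschitz algorithms, as in
\cite{HS}, and is not known for all efficient algorithms. The degrees we use
are very large, so the complexity may still be a good numerical guide in models
of low degree. Finally, we have not matched the statistics of atypical pairs of
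stationary points \cite{KDarrangement}. The pair formula \eqref{eq:pairs}
involves $f'(q)$ at every overlap, which is enough information to compute
\eqref{eq:Ealg}. Among the refinements proposed in \cite{KK}, counts of pairs
at fixed overlap thus remain a possible route to the threshold.

\appendix

\section{Two Gaussian estimates}
\label{sec:gauss}

We view a GOE matrix as a Gaussian vector in the space of symmetric matrices
with the Frobenius inner product. To standardize a Gaussian vector is to
rescale it so that its covariance is the identity.

\begin{lemma} \label{lem:corr}
  Let $\sigma\cdot\tau=q\in[0,1)$, and standardize $e$, $g$, and $G$ at both
  points. The covariance of $e(\sigma)$ with $e(\tau)$ is
  $\operatorname{diag}(q^p)$. The covariance of $g(\sigma)$ or $G(\sigma)$ with
  any of $e(\tau)$, $g(\tau)$, $G(\tau)$ has operator norm at most $C\sqrt w$,
  where $C$ is an absolute constant.
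\end{lemma}

\begin{proof}
  The first statement is immediate. For the second, start with a single degree
  $p$ and orders $i,j\in\{0,1,2\}$. Contract
  $\nabla_x^i\nabla_y^j(x\cdot y)^p$, evaluated at $(\sigma,\tau)$, with a
  tensor tangent at $\sigma$ and a tensor tangent at $\tau$, both of unit
  Frobenius norm. The result is a sum of a bounded number of terms. In each
  term, $m$ slots of one tensor are paired with slots of the other, and the
  remaining $i+j-2m$ slots are filled with the opposite point. By tangency,
  each filled slot gives a factor at most $\sqrt{1-q^2}$. The coefficient of
  the term is at most $p^{i+j-m}q^{p-4}$. Standardizing divides by
  $p^{(i+j)/2}$, up to a constant. The correlation is therefore at most
  \begin{equation}
    Cq^{p-4}\big(1+p(1-q^2)\big)^2\leq Cq^{p/2},
  \end{equation}
  where we used $q^{p/4}\leq e^{-p(1-q^2)/8}$ and $p\geq16$.

  The standardized $g$ is a linear combination of the independent standardized
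  gradients of the $h_p$, with squared coefficients $p\gamma_p^2/f'$. The same
  is true of $G$, with squared coefficients $p(p-1)\gamma_p^2/f''$. By the
  Cauchy--Schwarz inequality, the squared norms we want are bounded by a
  constant times
  \begin{equation}
    \sum_p\frac{p\gamma_p^2}{f'}q^p=qw\qquad\text{or}\qquad
    \sum_p\frac{p(p-1)\gamma_p^2}{f''}q^p\leq qw .
  \end{equation}
  The last step is Chebyshev's sum inequality, since $p-1$ increases with $p$
  and $q^p$ decreases.
\end{proof}

The second estimate rests on the Gaussian H\"older inequality of Chen, Dafnis,
and Paouris \cite[Theorem 1(i)]{CDP}, which contains Nelson's
hypercontractivity. Let $(X_i)$ be centered, jointly Gaussian vectors whose
covariance $T=(T_{ij})$ satisfies $T\leq r\operatorname{diag}(T_{ii})$ as
quadratic forms. Then for nonnegative measurable $F_i$,
\begin{equation} \label{eq:cdp}
  \mathbb E\prod_iF_i(X_i)\leq\prod_i\big(\mathbb EF_i(X_i)^r\big)^{1/r} .
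\end{equation}
We need a conditional version. Its error depends on the dimension of the
gradients, of order $N$, and not on that of the Hessians, of order $N^2$.

\begin{lemma} \label{lem:decouple}
  Let $X_0\in\mathbb R^m$ and $X_1,\ldots,X_j$, with $j\leq3$, be centered and
  jointly Gaussian. Suppose that each of $X_1,\ldots,X_j$ is standard, and that
  the covariance of $(X_0,\ldots,X_j)$ is within $\rho\leq\frac13$ of the
  identity in operator norm. Then, with $r=(1+\rho)/(1-\rho)$ and $F_i\geq0$,
  \begin{equation}
    \mathbb E\Big[\prod_{i=1}^jF_i(X_i)\Bigm|X_0=0\Big]
    \leq e^{3\rho m}\prod_{i=1}^j\|F_i\|_r ,
  \end{equation}
  where the norms are taken in the standard Gaussian measure.
\end{lemma}

\begin{proof}
  Let $T$ be the conditional covariance of $(X_1,\ldots,X_j)$. Its inverse is a
  principal block of the inverse of the full covariance. So the spectrum of $T$
  lies in $[1-\rho,1+\rho]$, and $T\leq r\operatorname{diag}(T_{ii})$. Thus
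  \eqref{eq:cdp} applies to the conditional law. Each $T_{ii}$ is the identity
  minus a positive semidefinite matrix of rank at most $m$. The conditional law
  of $X_i$ therefore has density at most
  $(\det T_{ii})^{-1/2}\leq(1-\rho)^{-m/2}\leq e^{\rho m}$ with respect to the
  standard Gaussian measure. Inserting this in each factor of \eqref{eq:cdp}
  gives the claim.
\end{proof}

\end{document}
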